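# Near-Optimally Combining Dependent Sampling Techniques for Non-Negative Integrands

Claude

*Autonomous unpublished manuscript*

## Abstract

The balance heuristic combines $n$ sampling techniques almost as well as any non-negative weighting functions, provided that the samples are independent. Bidirectional path tracing, splitting, and stratification all produce dependent samples, for which the guarantee can fail badly. We prove a guarantee that holds under arbitrary dependence.

Suppose that the integrand is non-negative, that its integral $\mathcal F$ has a known upper bound $B$, and that a pass of the sampler can be regenerated conditionally on containing a given sample. We construct an unbiased estimator that uses one pass, plus on average at most $\varepsilon$ regenerated passes, and has variance at most $(1+\varepsilon)V^*+O(B\mathcal F)$. Here $V^*$ is the one-pass variance of the best non-negative weighting functions, chosen with full knowledge of the integrand. The implied constant depends only on $n$ and $\varepsilon$, although our bound on it is exponential in a polynomial of $n/\varepsilon$. A simpler estimator has polynomial constants and loses a factor $O(n^3)$.

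**Keywords:** Monte Carlo, multiple importance sampling, correlated samples, bidirectional path tracing, Palm distributions.

## 1 Introduction

Rendering algorithms save work by using each ray many times. A light subpath is connected to many eye vertices, or an eye subpath is split into many branches. The resulting samples are cheap, but they are dependent: one unlikely event can make all of them large at once.

The theory used to weight these samples does not allow for this. Veach and Guibas [16] proved that when $n_i$ independent samples are taken from technique $i$, no non-negative weighting functions improve on the variance of the balance heuristic by more than $\mathcal F^2/\min_i n_i$. This bound is valuable because it is the same for every scene and every set of techniques. They noted that their own bidirectional samples were dependent, and saw little effect in their tests. Later work found scenes where the effect is severe, and proposed corrections [8, 9, 10, 15]. A general optimal solution has remained open [10]. We know of no earlier method whose guarantee under general dependence is uniform in the number of samples.

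This paper gives such a method for non-negative integrands. Call one run of the sampler a *pass*. We assume that a pass can be *regrown* around a given sample, and that a bound $B\ge\mathcal F$ is known. Using one pass and on average at most $\varepsilon$ regrown passes, we obtain an unbiased estimator with

$$V[\hat F]\;\le\;(1+\varepsilon)\,V^*+O_{n,\varepsilon}(B\mathcal F),$$

where $V^*$ is the infimum of the one-pass variance over non-negative weighting functions. The constant does not depend on the integrand, the densities, the number of samples, or their joint distribution. Thus when relative variance is high enough and $B$ is comparable to $\mathcal F$, one can nearly match the best weights at almost no extra cost. The constant is very large, and we report no experiments.

Sec. 2 sets up the model and gives an example where the usual heuristics fail. Sec. 3 describes the estimators and states their guarantees, together with a lower bound for weights that use a bounded amount of look-ahead (the proofs are in App. A). Sec. 4 shows how to regrow passes in several applications. Sec. 5 discusses the assumptions and related work.

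## 2 Monte Carlo integration with dependent samples

### 2.1 Passes

Let $\mu$ be a $\sigma$-finite measure on $\Omega$, and let $f\ge0$ have finite integral $\mathcal F=\int f\,d\mu$. All spaces are standard Borel and all functions are measurable.

A *pass* $\omega$ is a random object that determines a finite list of samples. Sample $k$ consists of a technique $i_k\in\{1,\dots,n\}$, a point $x_k$ in the region $\Omega_{i_k}$ reached by that technique, and a coefficient $a_k\ge0$. We assume only that each technique is unbiased on its region:

$$E\sum_{k:\,i_k=i}a_k\,h(x_k)=\int_{\Omega_i}h\,d\mu\qquad\text{for all }h\ge0. \tag{1}$$

If technique $i$ takes $n_i$ samples with density $p_i$, then $a_k=1/(n_ip_i(x_k))$. The samples may depend on each other in any way, both within a technique and between techniques.

Let $I(x)=\{i:x\in\Omega_i\}$, and assume that this set is non-empty wherever $f(x)>0$. *Weighting functions* satisfy $w_i\ge0$ and $\sum_{i\in I(x)}w_i(x)=1$ at such points. They give the unbiased estimator

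$$F_w=\sum_k w_{i_k}(x_k)\,a_k\,f(x_k). \tag{2}$$

Our benchmark is $V^*=\inf_wV[F_w]$, where $w$ may be tailored to $f$ and to the distribution of the pass. All bounds are stated for one pass. Averaging $N$ independent copies divides the variance by $N$.

### 2.2 An example: rows and columns

Let $\Omega$ be an $m\times m$ grid with counting measure. A pass chooses a uniform row and an independent uniform column. Technique 1 samples every cell of the row, technique 2 samples every cell of the column, and all coefficients equal $m$. One can think of rows as light vertices, columns as eye vertices, and cells as connections.

Let $f$ be the indicator of one row, so that $\mathcal F=m$. Every column meets this row once, so $w_2\equiv1$ has zero variance. But if $w_1$ sums to $W$ along the row, the variance is at least $(m-1)W^2$. The two techniques have equal densities, so the balance and power heuristics have $W=m/2$ and

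$$V[F_w]\ \ge\ (m-1)\,\mathcal F^2/4,\qquad\text{while}\qquad V^*=0 .$$

No other function of $x$ and $f(x)$ avoids this. At the value $f(x)=1$, either $w_1$ sums to at least $m/2$ along some row, or $w_2$ does so along some column. We can take $f$ to be the indicator of that line.

### 2.3 Regrowing a pass

The weight of a sample must therefore depend on the other samples that tend to accompany it. We obtain this information by simulation. By (1) and the disintegration theorem, there are probability distributions $P_i(x,\cdot)$ on passes such that for all $H\ge0$,

$$E\sum_{k:\,i_k=i}a_k\,H(x_k,\omega)=\int_{\Omega_i}\!\int H(x,\omega)\,P_i(x,d\omega)\,d\mu(x). \tag{3}$$

These are the Palm distributions [11]. When the coefficients depend only on $x$ and $i$, the distribution $P_i(x,\cdot)$ is that of a pass in which technique $i$ is forced to produce $x$.

To *regrow* a pass is to sample from $P_i(x,\cdot)$ and evaluate its sample values $a_kf(x_k)$. We assume that this operation is available. We measure cost by the number of regrowths, since no other step after the initial pass traces rays or evaluates $f$. If every pass has at most $m$ samples, a regrowth takes at most $m$ evaluations of $f$.

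## 3 Combining dependent sampling techniques

A sample should be credited to a pass whose weighted total is small. The difficulty is that this total depends on the weights of that pass's other samples. These depend on further passes, and so on. We need to stop the recursion after a small expected amount of work, while still handling the rare passes that dominate the variance.

Our approach is to let the running time of the recursion serve as the price of a pass. A pass finishes quickly if it is dim, or if nearly all of its samples can be handed to other passes that finish quickly.

### 3.1 Probes and contests

Fix a scale $\tau>0$. The *brightness* of a pass is $y=\sum_ka_kf(x_k)$, and we write $u=y/\tau$. By (1), $\mathcal F\le E[y]\le n\mathcal F$.

To *probe* a pass $\omega$, choose sample $k$ with probability $a_kf(x_k)/y$. Put $x=x_k$, $i=i_k$ and $\omega_i=\omega$. For each other $j\in I(x)$, independently regrow a *rival* $\omega_j\sim P_j(x,\cdot)$. The result is a *contest*

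$$e=\big(x,(\omega_j)_{j\in I(x)}\big).$$

Let $\rho$ be the measure $f(x)\,d\mu(x)\prod_{j\in I(x)}P_j(x,d\omega_j)$ on contests, which has total mass $\mathcal F$. Summing (3) over the techniques gives, for all $H\ge0$,

$$E\big[\,y\;E_{\rm probe}\,H(e,i)\big]=\int\sum_{i\in I(x)}H(e,i)\,d\rho(e). \tag{4}$$

Thus each contest is encountered equally often from each of its passes. This is what makes our estimators unbiased.

### 3.2 Levels

Each pass has a random *level* $T$, defined by independent trials for $t=1,2,4,\dots$

> **Trial $t$.** Make $\lfloor u/t\rfloor$ new probes. For each one, let $D$ be the least level among its rivals, with $D=\infty$ if there are none. The trial succeeds if the values of $D$ sum to at most $t/(2n)$.

The level $T$ is the first $t$ whose trial succeeds. Every rival uses its own random numbers.

The definition is not circular, because trial $t$ needs only the rivals' trials up to $t/(2n)$. A trial without probes succeeds, so $T\le\max(1,2u)$. Rivals are evaluated lazily: we advance their trials together and stop as soon as the required comparison is decided.

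A *rule* $\pi$ takes a contest, with a level for each pass, and awards it to one of the passes. It may be randomized, but it is not told which pass made the probe. Given a rule and a constant $K\ge1$, we score a pass as follows.

> **Score$(\omega,T,\pi)$.** Make a Poisson number of new probes, with mean $Ku/T$. Apply $\pi$ independently to each contest. Return $\tau T/K$ times the number awarded to $\omega$.

Both of our estimators generate an ordinary pass, compute its level, and return its score.

### 3.3 The race heuristic

The *race heuristic* $\pi^0$ awards each contest to the pass of least level, breaking ties by technique number.

**Theorem 1.** *In the model of Secs. 2.1 and 2.3, let $f\ge0$ and $\tau>0$. The race heuristic with $K=1$ gives an unbiased estimator $\hat F$ that uses on average at most $2n(n+1)\mathcal F/\tau$ regrowths. For all non-negative weighting functions $w$,*

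$$E[\hat F^2]\le(10n+1)\big(32n^2E[F_w^2]+2\tau\mathcal F\big).$$

If $B\ge\mathcal F$ and $\tau=2n(n+1)B$, this is at most one regrowth on average, and the variance is $O(n^3)(V^*+B\mathcal F)$.

### 3.4 The refined race: near-optimality

The levels also show which passes are worth comparing more accurately. Fix $R\ge1$ and $\gamma\in(0,1)$. A pass in a contest is *eligible* if its level is at most $R$ times the least level in that contest. Starting from the race heuristic, define a sequence of rules.

> **Rule $\pi^{s+1}$.** With probability $1-\gamma$, apply $\pi^s$. Otherwise compute Score$(\omega_j,T_j,\pi^s)$ for each eligible pass, and award the contest to the one with the least score, breaking ties by technique number.

The *refined race* is the rule $\pi^r$ for a fixed depth $r$. The following is our main result.

**Theorem 2.** *For every $n$ and $\varepsilon\in(0,1]$ there are parameters $R,K,\gamma,r$ and a constant $C\le\exp\big((2n/\varepsilon)^{O(1)}\big)$, depending only on $n$ and $\varepsilon$, with the following property. In the model of Secs. 2.1 and 2.3, for every $f\ge0$ and $\tau>0$, the refined race gives a non-negative unbiased estimator $\hat F$ that uses on average at most $C\mathcal F/\tau$ regrowths. For all non-negative weighting functions $w$,*

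$$E[\hat F^2]\le(1+\varepsilon)\,E[F_w^2]+\varepsilon\tau\mathcal F. \tag{5}$$

*In particular, if $B\ge\mathcal F$ and $\tau=CB/\varepsilon$, the expected number of regrowths is at most $\varepsilon$, and*

$$V[\hat F]\le(1+\varepsilon)\,V^*+(C+1)\,B\mathcal F. \tag{6}$$

The estimator needs no training phase and never represents the optimal weighting functions, which may be arbitrarily complicated. An incorrect value of $B$ does not cause bias.

### 3.5 Bounded look-ahead

The race spends most of its effort on rare bright passes. One might instead try to spend a fixed effort on every sample.

On the grid of Sec. 2.2, call a weighting *$Q$-local* if it computes $w_1(x),w_2(x)\ge0$, with sum one, after reading at most $Q$ complete rows or columns of $f$. It may choose them adaptively, and may use random numbers that are independent of the pass. Such a weighting can read $2mQ$ lines per pass, far more than the race does on average.

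**Theorem 3.** *For every $Q\ge1$ and $c>0$ there are $m$ and $B$ such that the following holds. For every $Q$-local weighting on the $m\times m$ grid, there is an integrand with values in $\{0,1\}$ and $\mathcal F=B$ on which its variance exceeds $c\,(V^*+\mathcal F^2)$.*

## 4 Applications

### 4.1 Bidirectional path tracing

Consider paths of length at most $k$. As in [16], a pass traces a light subpath and an eye subpath and joins their initial segments in all admissible ways. We label each sample by its number of light vertices, so that $n=k+2$.

To regrow technique $i$ around a path $x$, use the first $i$ vertices of $x$ as the start of the light subpath, and the remaining vertices as the start of the eye subpath. Then continue both random walks and make the usual connections. Theorem 2 therefore covers the dependent samples used in [16].

Now suppose that a pass connects many independent, identically distributed light subpaths to many such eye subpaths. To regrow it, force one uniformly chosen subpath of each kind and trace the others afresh. With fixed splitting factors, force one uniformly chosen branch. In both cases $n$ is unchanged, so the constants do not grow with the amount of reuse.

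### 4.2 Stratified and lattice samples

Suppose that the techniques independently map point sets from the unit cube to $\Omega$ by invertible transformations. For a stratified set, regrowth keeps the preimage of $x$ in its stratum and redraws the other points. For a randomly shifted lattice, it chooses the shift that puts a uniformly chosen lattice point at the preimage. The other techniques are sampled afresh.

### 4.3 Counting edges

Let $\Omega$ be the edge set of a graph on $N$ numbered vertices, with $f=1$. A pass chooses a uniform vertex and lists its edges with coefficient $N$. An edge has label 1 or 2 according to which endpoint was chosen. A probe then needs one neighbor query and one degree query.

An orientation with outdegrees $d_v^+$ defines weights with $E[F_w^2]=N\sum_v(d_v^+)^2$. Given $B\ge\mathcal F$, Theorem 1 estimates the number of edges without bias, using $O(1)$ expected queries, with variance

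$$O\Big(N\min\sum_v(d_v^+)^2+B\mathcal F\Big),$$

where the minimum is over orientations. The guarantee of Eden, Ron and Seshadhri [6] depends instead on $\mathcal F$ times the arboricity. That product is never smaller than this minimum, and can be much larger.

## 5 Discussion

### 5.1 Conclusions

For non-negative integrands, independence is not needed to combine sampling techniques in a provably good way. Given regrowth and a brightness scale, the best non-negative weights can be matched up to a factor $1+\varepsilon$ and an additive gap of order $B\mathcal F$. The weights must, however, respond to the integrand away from the sample itself.

### 5.2 Choosing the scale

Over many passes the scale can be learned. Suppose $\mathcal F>0$ and choose any $B_0>0$. In pass $k$, use $\tau_k=CB_k/\varepsilon$, where

$$B_k=(B_0+y_1+\dots+y_{k-1})/k$$

and $y_1,y_2,\dots$ are the brightnesses of the earlier ordinary passes.

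Each estimate is unbiased given the past, so the errors are uncorrelated. The bound (5) is linear in $\tau$, and $E[B_k]\le n\mathcal F+B_0/k$. Averages of independent copies of $y\ge0$ have exponentially small lower tails, and $1/B_k\le k/B_0$. Hence $E[1/B_k]\to1/E[y]\le1/\mathcal F$. In the limit, the cost per pass is at most $\varepsilon$ regrowths and the additive gap is at most $(nC+1)\mathcal F^2$, with no prior knowledge of $\mathcal F$.

### 5.3 Comments on related work

For independent samples, Kondapaneni et al. [12] found the optimal signed weights, which are equivalent to the control variates of Owen and Zhou [14]. For dependent samples, Popov et al. [15] minimize an upper bound on the variance. Grittmann et al. correct the balance heuristic using variance estimates [9] or a heuristic measure of correlation [8]. Hua et al. [10] optimize a set of correction factors during rendering. These methods are practical, but they do not come with a bound such as (6).

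Several of our ingredients are known. Sharing a value among the sampling units that can reach it goes back to Birnbaum and Sirken [2]. Simulation around a retained path is the basis of conditional particle filters [1]. Weights computed from auxiliary random samples appear in [17].

The closest algorithmic ideas come from estimating the arboricity of a graph. Eden, Mossel and Ron [5] use the cost of a recursive call to decide whether to discard it. Dai, Ghaffari and Portmann [3] use repeated sampled recursions, and interpret termination as evidence of low density. Those algorithms test one threshold for a whole graph. Here we need second-moment control over all scales at once, with exact unbiasedness and no logarithmic overhead.

The refinement is a noisy Frank–Wolfe iteration [7], which was applied to squared vertex loads in [4]. Theorem 3 uses layered graphs of large girth, in the manner of [13].

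### 5.4 Negative weights

The benchmark cannot be extended to signed weights. On the grid with $f>0$, let $w_1(x)$ be the sum of $f$ over the column of $x$, divided by $mf(x)$. Together with $w_2=1-w_1$, this has zero variance.

Now take any estimator that is unbiased for all positive $f$ and reads on average at most $qm$ cells. On the constant integrand $f=m^{-2}$, some cell is read with probability at most $q/m$. Add 1 to that cell, and rerun with the same random numbers and with $B=2$ in both runs. The difference of the outputs has mean 1, and vanishes outside an event of probability at most $q/m$. Its variance is therefore at least $m/q-1$. So one of the two runs has variance at least $(m/q-1)/4$, which is unbounded in $m$.

### 5.5 Future work

We do not know whether $C$ can be polynomial in $n/\varepsilon$, or whether the factor $1+\varepsilon$ in (6) can be replaced by 1. It would also be useful to compete with the best choice of sample counts. On the practical side, a natural experiment is to run a race only on unusually bright passes, as a correction to the balance heuristic.

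## References

[1] C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society B*, **72**, 269–342 (2010).

[2] Z. Birnbaum and M. Sirken. Design of sample surveys to estimate the prevalence of rare diseases: three unbiased estimates. *Vital and Health Statistics*, Series 2, No. 11 (1965).

[3] J. Dai, M. Ghaffari, and J. Portmann. Constant approximation of arboricity in near-optimal sublinear time. arXiv:2512.18416 (2025).

[4] M. Danisch, T.-H. H. Chan, and M. Sozio. Large scale density-friendly graph decomposition via convex programming. *Proceedings of WWW* (2017).

[5] T. Eden, S. Mossel, and D. Ron. Approximating the arboricity in sublinear time. *Proceedings of SODA* (2022).

[6] T. Eden, D. Ron, and C. Seshadhri. Sublinear time estimation of degree distribution moments: the arboricity connection. *SIAM Journal on Discrete Mathematics*, **33** (2019).

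[7] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, **3**, 95–110 (1956).

[8] P. Grittmann, I. Georgiev, and P. Slusallek. Correlation-aware multiple importance sampling for bidirectional rendering algorithms. *Computer Graphics Forum*, **40**(2) (2021).

[9] P. Grittmann, I. Georgiev, P. Slusallek, and J. Křivánek. Variance-aware multiple importance sampling. *ACM Transactions on Graphics*, **38**(6) (2019).

[10] Q. Hua, P. Grittmann, and P. Slusallek. Correct your balance heuristic: optimizing balance-style multiple importance sampling weights. *SIGGRAPH* (2025).

[11] O. Kallenberg. *Random Measures, Theory and Applications*. Springer, 2017.

[12] I. Kondapaneni, P. Vévoda, P. Grittmann, T. Skřivan, P. Slusallek, and J. Křivánek. Optimal multiple importance sampling. *ACM Transactions on Graphics*, **38**(4) (2019).

[13] F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: lower and upper bounds. *Journal of the ACM*, **63**(2) (2016).

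[14] A. Owen and Y. Zhou. Safe and effective importance sampling. *Journal of the American Statistical Association*, **95**, 135–143 (2000).

[15] S. Popov, R. Ramamoorthi, F. Durand, and G. Drettakis. Probabilistic connections for bidirectional path tracing. *Computer Graphics Forum*, **34**(4) (2015).

[16] E. Veach and L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH '95 Proceedings*, 419–428 (1995).

[17] R. West, I. Georgiev, A. Gruson, and T. Hachisuka. Continuous multiple importance sampling. *ACM Transactions on Graphics*, **39**(4) (2020).

## Appendix A Proofs

Lazy evaluation does not change any distribution, so we regard every pass as carrying its level. Given the passes of a contest, their levels are independent. Averaging over them shows that (4) remains valid when $H$ depends on the levels. Passes with $y=0$ are never probed and score zero; for them, the quantities $g$ and $z$ below are taken to be zero.

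Write $\Lambda=\tau T$, and let $M$ be the least level in a contest. Norms and inner products are those of $L^2$ for an ordinary pass and its level.

The *load* $\ell_\pi(\omega,T)$ of a rule is $y$ times the probability that a probe of $(\omega,T)$ is awarded to $\omega$. Let $\pi_j(e)$ be the probability that contest $e$ is awarded to pass $j$. By (4), for $\phi\ge0$,

$$E[\ell_\pi\phi]=\int\sum_j\pi_j(e)\,\phi(\omega_j,T_j)\,d\rho. \tag{7}$$

The number of awarded probes is Poisson. Hence, given $(\omega,T)$,

$$E[\text{Score}]=\ell_\pi,\qquad V[\text{Score}]=\Lambda\ell_\pi/K. \tag{8}$$

Taking $\phi=1$ in (7) shows that every rule gives an unbiased estimator.

**Lemma 1.** *Running the trials $1,2,\dots,t$ of a given pass takes at most $2t-1$ regrowths. Hence generating the rivals of a probe and running their trials up to $s\ge1$ takes at most $2(n-1)s$. Computing the level of a pass takes at most $4u$.*

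**Proof.** We show by induction that trial $t$ costs at most $t$. Keep a budget $b$, initially $t/(2n)$. For each probe, declare failure at once if $b<1$. Otherwise advance the rivals' trials together, until one succeeds or the next trial would exceed $b$. By induction this costs at most $2n\min(D,b)$. If $D>b$, declare failure; otherwise subtract $D$ from $b$.

The values $\min(D,b)$ sum to at most $t/(2n)$, so the trial costs at most $t$. Summing over trials gives $2t-1$. Finally, if $u<1$ there are no probes, and if $u\ge1$ then $T\le2u$. ∎

For a fixed pass, let $D$ be the least rival level in a new probe, and define

$$g(t)=E\min(t,D),\qquad z(t)=\frac{u\,g(t)}{t^2},\qquad Z=z(T).$$

The function $g$ is non-decreasing and $g(t)/t$ is non-increasing, so $z(2t)\le z(t)/2$. Note that $g(T)$ is the mean of $M$ in a new probe of $(\omega,T)$.

**Lemma 2.** *For every fixed pass, the following hold.*

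*(a) For $p\ge1$, $E[Z^p]\le\kappa_p$, where $\kappa_p=2\int_0^\infty p\,z^{p-1}\min(1,e^{(3-z)/2})\,dz$. In particular $\kappa_1=10$ and $\kappa_2=58$.*

*(b) If $\phi$ and $\psi$ are non-decreasing, then $E[\phi(T)\psi(Z)]\le E[\phi(T)]\,E[\psi(Z)]$.*

*(c) If $T'=\min(T,L)$ for a power of two $L\ge2$, then $E[T'^2\,\mathbf 1_{T>1}]\le32\,n\,u\,E[g(T')]$.*

**Proof.** (a) In trial $t$, put $X=\min(D,t)/t$ for each probe. Success implies that the $X$ sum to at most 1. Also $e^{-X}\le1-X/2$ and $\lfloor u/t\rfloor E[X]\ge z(t)-1$. By Markov's inequality, the probability of success is at most

$$e\,\big(E\,e^{-X}\big)^{\lfloor u/t\rfloor}\le e^{(3-z(t))/2}.$$

Since $z(t)^p\le2\big(z(t)^p-z(2t)^p\big)$, we obtain

$$E[Z^p]\le\sum_t2\big(z(t)^p-z(2t)^p\big)\min\big(1,e^{(3-z(t))/2}\big)\le\kappa_p .$$

(b) This is Chebyshev's inequality for oppositely ordered functions, since $Z$ is a non-increasing function of $T$.

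(c) Let $q_t$ be the probability that trial $t$ fails. Failure implies that the values $\min(1,2nD/t)$ sum to at least 1. Therefore

$$q_t\le\frac ut\,E\min(1,2nD/t)\le2n\,z(t).$$

Let $2t\le L$. If $q_t\le1/2$, then $\Pr(T'=2t)\le q_t\Pr(T\ge t)\le2q_t\Pr(T'=t)$, and so

$$(2t)^2\Pr(T'=2t)\le16\,n\,u\,g(t)\Pr(T'=t).$$

If $q_t>1/2$, then $t^2<4nu\,g(t)$, and so

$$(2t)^2\Pr(T'=2t)\le16\,n\,u\,g(2t)\Pr(T'=2t).$$

Summing over $t$ proves (c). ∎

The next lemma compares the levels with arbitrary weighting functions. Fix $w$ with $S=E[F_w^2]<\infty$ (otherwise the moment bounds are trivial), and put

$$\Gamma=32n^2S+2\tau\mathcal F .$$

**Lemma 3.** *With $\kappa_0=1$, and for $p=0,1,2$,*

$$\tau\int M\,d\rho\ \le\ \tau\int\sum_jw_j(x)\,T_j\,d\rho\ \le\ \Gamma,\qquad\quad E[Z^{p+1}\Lambda^2]\le\kappa_p\,n\,\Gamma .$$

**Proof.** The first inequality holds because the weights are non-negative and sum to one. For the second, truncate all levels at $L$ and use (4) to write

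$$A=\tau\int\sum_jw_j(x)\,T_j'\,d\rho=\tau E[F_wT'].$$

This is finite, being at most $\tau L\mathcal F$. Again by (4),

$$\tau E[y\,g(T')]=\tau\int|I(x)|\min(M,L)\,d\rho\le nA .$$

We separate the event $T=1$, and apply the Cauchy–Schwarz inequality and Lemma 2(c):

$$A\ \le\ \tau\mathcal F+\sqrt{S\cdot32n\,\tau E[y\,g(T')]}\ \le\ \tau\mathcal F+\sqrt{32n^2SA}\ \le\ \tau\mathcal F+16n^2S+A/2 .$$

Hence $A\le\Gamma$, and we let $L\to\infty$.

Finally, $Z\Lambda^2=\tau y\,g(T)$, so $E[Z\Lambda^2]=\tau\int|I(x)|\,M\,d\rho\le n\Gamma$. For a fixed pass, $\tau y\,g(T)$ is non-decreasing in $T$. Lemma 2(a,b) therefore gives $E[Z^p\cdot Z\Lambda^2]\le\kappa_pE[Z\Lambda^2]$. ∎

**Proof of Thm. 1.** A pass can win a race only if $D\ge T$, which has probability at most $g(T)/T$. The load $\ell_0$ of the race therefore satisfies

$$\ell_0\le y\,g(T)/T=Z\Lambda. \tag{9}$$

By (7), $E[\Lambda\ell_0]=\tau\int M\,d\rho$. Now (8) and Lemma 3 give

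$$E[\hat F^2]=E[\ell_0^2]+E[\Lambda\ell_0]\le(10n+1)\Gamma .$$

Computing the level costs at most $4u$. The score makes $u/T$ probes on average, and each needs the rivals' trials only up to $T$. By Lemma 1 the expected total for a given pass is at most $(2n+2)u$, and $E[u]\le n\mathcal F/\tau$. ∎

**Proof of Thm. 2.** Let $U(\omega,T)$ be $y$ times the probability that $\omega$ is eligible in its own probe. Eligibility means $\min(T,D)\ge T/R$, so Markov's inequality gives $U\le RZ\Lambda$. By Lemma 3,

$$\|U\|^2\le10nR^2\Gamma,\qquad E[\Lambda U]\le nR\,\Gamma. \tag{10}$$

Any rule that chooses only eligible passes has load between 0 and $U$. This includes every $\pi^s$, whose load we denote by $\ell_s$.

*Step 1: restricting to eligible passes.* Consider the following comparison rule. Choose pass $j$ with probability $w_j(x)$, and if it is not eligible, substitute the winner of the race. The load of this rule satisfies $\ell^\circ\le F_w+\delta$, where $\delta$ is the load due to substitutions.

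By (9), $\delta\le Z\Lambda$. An ineligible pass has $T_j>RM$, so (4) and Lemma 3 give

$$E[\delta\Lambda]=\tau\int M\sum_{j\text{ ineligible}}w_j(x)\,d\rho\le\Gamma/R .$$

By the Cauchy–Schwarz inequality,

$$\|\delta\|^2\le\sqrt{E[\delta\Lambda]\;E[\delta^3/\Lambda]}\le\sqrt{(\Gamma/R)\,E[Z^3\Lambda^2]}\le\sigma^2\Gamma,\qquad\sigma=(58n/R)^{1/4}.$$

We will choose $R$ so that $\sigma\le1$. Since $S\le\Gamma$, it follows that

$$\|\ell^\circ\|^2\le S+3\sigma\Gamma. \tag{11}$$

*Step 2: descent.* Let $b_s$ be the load of the rule that always chooses the eligible pass with the least $\pi^s$-score. Then $\ell_{s+1}=(1-\gamma)\ell_s+\gamma b_s$.

In any contest, the value of $\ell_s$ at the chosen pass exceeds its least eligible value by at most the sum of the absolute errors of the eligible scores. By (8), the mean absolute error of a score is at most $\sqrt{\Lambda U/K}$. Integrating over contests with (4) and (7) gives $\langle\ell_s,b_s\rangle\le\langle\ell_s,\ell^\circ\rangle+\eta$, where by (10)

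$$\eta=E\big[U\sqrt{\Lambda U/K}\big]\le\|U\|\sqrt{E[\Lambda U]/K}\le n\Gamma\sqrt{10R^3/K}.$$

We also have $|b_s-\ell_s|\le U$ and $2\langle\ell_s,\ell^\circ-\ell_s\rangle\le\|\ell^\circ\|^2-\|\ell_s\|^2$. Hence

$$\begin{aligned}\|\ell_{s+1}\|^2&=\|\ell_s\|^2+2\gamma\langle\ell_s,b_s-\ell_s\rangle+\gamma^2\|b_s-\ell_s\|^2\\&\le(1-\gamma)\|\ell_s\|^2+\gamma\big(\|\ell^\circ\|^2+2\eta+\gamma\|U\|^2\big).\end{aligned}$$

Take $r=\lceil\gamma^{-1}\ln(1/\gamma)\rceil$, so that $(1-\gamma)^r\le\gamma$. Since $\|\ell_0\|\le\|U\|$, iteration gives

$$\|\ell_r\|^2\le\|\ell^\circ\|^2+2\eta+2\gamma\|U\|^2 .$$

Combining this with (8), (10) and (11),

$$E[\hat F^2]\le S+\Gamma\Big(3\sigma+2n\sqrt{10R^3/K}+20\gamma nR^2+nR/K\Big).$$

Choose $R$, and then $K$ and $\gamma$, so that each term in the parentheses is at most $\varepsilon/(128n^2)$. This proves (5). The values of $R$, $K$, $1/\gamma$ and $r$ can be taken polynomial in $n/\varepsilon$.

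*Step 3: cost.* Put $\lambda_p=2^p(1+\kappa_p)$. By Lemma 2(a), $E[(1+Z)^p]\le\lambda_p$ for every fixed pass. Let $c_s(\omega,T)$ be the expected number of regrowths in Score$(\omega,T,\pi^s)$. We claim that

$$c_s\le\beta_s\,TZ\,(1+Z)^s,\qquad\text{where }\beta_0=2nRK,\quad\beta_{s+1}=nRK(2+\lambda_{s+1}\beta_s). \tag{12}$$

In each probe, we find the eligible passes and their levels by running the rivals' trials up to $RM$. By Lemma 1 this costs at most $2nRM$, which has mean $2nR\,g(T)$. There are $Ku/T$ probes on average, and $u\,g(T)/T=TZ$. This proves (12) for $s=0$.

An application of $\pi^{s+1}$ either computes no scores, or scores each eligible pass once under a single rule $\pi^{s'}$ with $s'\le s$. The bound (12) increases with $s$, and eligible passes have $T_j\le RM$. Given the contest and its levels, these scores therefore cost on average at most

$$\beta_s\,RM\sum_j(1+Z_j)^{s+1}.$$

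For the probing pass, $M(1+Z)^{s+1}$ has mean $g(T)(1+Z)^{s+1}$. For a rival $j$, condition on the contest and on all its levels except $T_j$. Then $M$ is a non-decreasing function of $T_j$, so Lemma 2(b) applies to $\omega_j$. After removing the conditioning, we get

$$E\big[M(1+Z_j)^{s+1}\big]\le\lambda_{s+1}\,g(T).$$

One probe thus costs on average at most $nR\,g(T)(2+\lambda_{s+1}\beta_s)(1+Z)^{s+1}$. Multiplying by $Ku/T$ completes the induction.

Since $TZ=u\,g(T)/T\le u$, the expected cost for a given initial pass, including its level, is at most $(4+\beta_r\lambda_r)u$. We may therefore take $C=n(4+\beta_r\lambda_r)$. Because $\kappa_p\le(O(p))^p$, this has the stated size. Finally, (6) follows from (5) by subtracting $\mathcal F^2$, using $\varepsilon\mathcal F^2\le B\mathcal F$, and taking the infimum over $w$. ∎

**Proof of Thm. 3.** Let $H=Q+1$, and choose an integer $s>18H(c+1)$. Put $\Delta=s^{2^{H-1}}$. For $0\le h<H$, put $\theta_h=s^{-2^{H-1-h}}$ and $d_h=\theta_h\Delta$. These $d_h$ are integers, and $d_0=1$. Set $d_H=0$.

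We build a graph with layers $0,\dots,H$. A vertex of layer $h$ has $d_h$ edges to layer $h+1$ and, if $h\ge1$, has $\Delta-d_h$ edges to layer $h-1$. Choosing compatible layer sizes and pairing half-edges gives a finite multigraph with these degrees.

Replace this multigraph by a finite cover of girth greater than $2Q+2$. Such a cover exists because free groups are residually finite. Explicitly, take a finite group with one generator for each edge, in which no non-empty reduced word of length at most $2Q+2$ is trivial. Make one copy of each vertex per group element, and lift each edge by multiplication with its generator.

Let $N_h$ be the number of edges between layers $h$ and $h+1$, and put $G=N_{H-1}\Delta$. For $1\le h<H$ we have $N_h\ge\theta_hN_{h-1}$. Since $\theta_{h+1}\cdots\theta_{H-1}=s\theta_h$, it follows that

$$N_hd_h\le G/s\qquad(0\le h<H).$$

Embed the graph in an $m\times m$ grid at random. A fair coin decides whether the even layers become rows or columns, and the odd layers become the other kind. The vertices receive distinct uniformly random lines. Let $f$ be the indicator of the edges, and let $B$ be their number.

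Giving each edge to its lower endpoint defines weights with

$$V^*+\mathcal F^2\le E[F_w^2]\le2m\sum_hN_hd_h\le2mHG/s. \tag{13}$$

Now run a $Q$-local weighting at an edge between the top two layers. Call a read *blind* if its line contains neither this edge nor a non-zero cell seen earlier. Since the graph is fixed, the probability that some blind read finds a non-empty line is $O(1/m)$, uniformly over weightings.

Otherwise, every vertex read lies within distance $Q-1$ of an endpoint of the edge, and so has degree $\Delta$. By the girth condition, each newly read vertex reveals $\Delta-1$ new neighbors, on uniformly random unused lines. This does not depend on the coin. The two outcomes of the coin therefore give output distributions within total variation distance $O(1/m)$. The top endpoint receives $w_1$ for one outcome and $w_2$ for the other. Its mean weight is thus at least $1/2-O(1/m)$, which is at least $1/3$ for large $m$.

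Each of the $N_{H-1}/\Delta$ top vertices therefore receives mean total weight at least $\Delta/3$. All contributions are non-negative, so Jensen's inequality shows that the second moment of the estimator, averaged over embeddings, is at least

$$m\cdot\frac{N_{H-1}}{\Delta}\cdot\frac{\Delta^2}{9}=\frac{mG}{9}.$$

Some embedding attains at least this average. For that integrand, (13) shows that the variance is at least $\big(s/(18H)-1\big)(V^*+\mathcal F^2)$, which exceeds $c\,(V^*+\mathcal F^2)$. ∎
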